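# How Many Annotators Does Loss Correction Need? A Cube-Root Law for Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $K$ noisy labels per instance can average a corrected loss over the labels, or apply it to their majority vote. Wei et al. bound the multi-class risk of both treatments through the inverse of a noise transition matrix. We determine how far such guarantees can be improved, assuming only that the correct label is more likely than each wrong label by a margin $\gamma$. Averaging can fail for every $K$, and majority vote needs $\Theta(\gamma^{-2})$ annotators. For a loss that uses the labels jointly, $\Theta(\gamma^{-1/3})$ annotators are necessary and sufficient, however many classes there are. The same order identifies an unknown transition matrix. Between the two thresholds, the worst-case sample size is exponential in $(K\gamma^2)^{-1/5}$, up to logarithmic factors in the exponent.

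## 1 Introduction

Annotators in tasks with many similar classes are often wrong more than half of the time, even though the correct class is their most likely answer. The noise transition matrix $T$ can then be singular. Backward loss correction [2, 3] is undefined, and one label per instance does not determine the clean risk.

Wei et al. [1] compare two uses of $K$ labels: keeping them separate, and aggregating them into one. Their multi-class guarantee for loss correction [1, Corollary 4.4] comes from bounds on the inverse of the relevant transition matrix. One bound needs noise rates below $1/2$, and the other involves the smallest eigenvalue. Neither applies to a singular matrix. This raises the question:

**If annotators favor the correct label by a margin $\gamma$, how many are needed to correct the loss, and at what cost in training examples?**

Our contributions are as follows.

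- We show that both standard treatments are far from optimal. Separation can fail for every $K$, and majority vote can give a singular matrix for every $K\le\gamma^{-2}/36$ (Section 2).
- We prove that a corrected loss always exists when $K\ge4\gamma^{-1/3}$, and may not exist when $K\le\gamma^{-1/3}-1$ (Theorems 3.1 and 3.2). About twice the sufficient number identifies an unknown $T$ (Corollary 3.3).
- We determine the worst-case size of the best corrected loss, up to logarithmic factors in the exponent (Theorems 4.1 and 4.2). With $N$ examples, no method can use fewer than order $\max\{\gamma^{-1/3},\gamma^{-2}/\log^5N\}$ annotators (Corollary 4.3).

### 1.1 Related Works

**Separate and aggregated labels.** Cheng, Asi and Duchi [5] compare the two treatments in generalized linear models. Cheng and Duchi [6] show that aggregation can restore the consistency of surrogate losses. Van Rooyen and Williamson [4] construct corrected losses for any corruption that can be inverted linearly. We ask when $K$ labels form such a corruption, and how large the inverse is. Dominance of the diagonal within each row is a standard noise assumption [18].

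**Identifiability.** Three labels identify an invertible $T$ [7, 8]. For an arbitrary $T$ with $M$ classes and distinct rows, $2M-1$ labels suffice and can be necessary [9, 10]. The bound improves to $(2M-1)/(k-1)$ if every $k$ rows are independent [11]. A margin does not make $k$ large, so these bounds still grow linearly in $M$. The only bound free of $M$ that we know is $O(\gamma^{-2})$, from concentration of the majority vote. We replace $\min\{M,\gamma^{-2}\}$ by the optimal order $\min\{M,\gamma^{-1/3}\}$. Known quantitative bounds for such mixtures are exponential in the number of components [12, 13], whereas our exponent depends on $M$ only polylogarithmically.

**Techniques.** Our lower bounds use moment matching, as in [10, 12]. Our upper bounds use the linear Kneser theorem of Mirandola and Zémor [14] (see [15] for a related theorem on tensors). They also use the double-commutator identity behind IMS localization [16] and Scheffé tests [17]. The new step is to apply that identity to the spaces of polynomials in the rows of $T$.

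## 2 Formulation

Let $(X,Y)$ be an instance and its clean label in $[M]=\{1,\dots,M\}$, with $M\ge2$. Given $(X,Y)$, the noisy labels $Z=(Z_1,\dots,Z_K)$ are drawn independently from the row $T_Y$ of a stochastic matrix $T$. The learner sees $N$ independent copies of $(X,Z)$ and, except in Corollary 3.3, knows $T$. We say that $T$ has **margin** $\gamma\in(0,1]$ if

$$T_{jj}\ge T_{jk}+\gamma\qquad\text{for all }k\ne j.$$

Let $P_K$ be the $M\times M^K$ matrix with rows $T_j^{\otimes K}$. Thus $(P_Kg)_j=\mathbb E[g(Z)\mid Y=j]$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|$ is the spectral norm. Logarithms are natural.

**Definition 2.1 (Correction cost).** $L_K(T)$ is the least $L$ such that every loss vector $\ell\in[-1,1]^M$ equals $P_Kg$ for some corrected loss $g$ with $\|g\|_\infty\le L$. If there is no such $L$, then $L_K(T)=\infty$.

The cost is nonincreasing in $K$. For invertible $T$ we have $L_1(T)=\|T^{-1}\|_\infty$, the norm bounded in the proof of [1, Corollary 4.4]. Comparing the support functions of a cube and of the image of a cube under $P_K$ gives

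$$L_K(T)=\max_{v\ne0}\frac{\|v\|_1}{\|v^\top P_K\|_1}.\tag{1}$$

The cost controls the sample size of every learner, whether or not it uses loss correction.

**Lemma 2.2.**

(a) Suppose $L_K(T)<\infty$. For a loss in $[0,1]$ and a finite class $\mathcal F$, minimizing the empirical corrected loss gives excess clean risk at most $2L_K(T)\sqrt{2\log(2|\mathcal F|/\delta)/N}$, with probability at least $1-\delta$.

(b) Suppose $L_K(T)\ge4N$. There is a $\{0,1\}$-valued loss with two possible predictions for which every learner has worst-case expected excess risk at least $1/4$.

### 2.1 Label Separation

Separation uses a loss $g(Z)=\frac1K\sum_kg_1(Z_k)$, so $P_Kg=Tg_1$. It can therefore correct every loss only if $T$ is invertible.

The circulant matrix with first row $(\frac12,\frac14,0,\frac14)$ has margin $1/4$ and is singular. The class distributions $(\frac12,0,\frac12,0)$ and $(0,\frac12,0,\frac12)$ give the same expectation to every separated loss, for every $K$.

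### 2.2 Label Aggregation

Let $T^\bullet$ be the transition matrix of the majority vote, meaning the most frequent label, with ties broken uniformly.

**Lemma 2.3.** If $T$ has margin $\gamma$ and $K\ge8\gamma^{-2}$, then $L_K(T)\le\|(T^\bullet)^{-1}\|_\infty\le2$. If $K\le\gamma^{-2}/36$ and $M\ge4$, some symmetric $T$ with margin $\gamma$ has a singular $T^\bullet$.

## 3 Existence of a Corrected Loss

We now allow $g$ to be any function of the $K$ labels. We begin with the limit on what this can achieve.

**Theorem 3.1.** If $K+1\le\gamma^{-1/3}$ and $M\ge2K+2$, some symmetric $T$ with margin $\gamma$ has $L_K(T)=\infty$.

The example places $2h$ classes on a circle, where $h\ge2$ and $\gamma h^3\le1$:

$$T_{jk}=\frac{1+\gamma h^3\cos(\pi(j-k)/h)}{2h},\qquad j,k\in[2h].\tag{2}$$

Fewer than $h$ labels cannot distinguish a uniformly random even class from a uniformly random odd class. Our first main result is that no matrix is worse than this one by more than a constant factor in $K$.

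**Theorem 3.2.** For every $M$, every $T$ with margin $\gamma$ and every $K\ge4\gamma^{-1/3}$, we have $L_K(T)<\infty$.

Since $M-1$ labels always suffice for distinct rows [11, Lemma 5.2], the threshold for a given $M$ is $\Theta(\min\{M,\gamma^{-1/3}\})$. The constants are small. At $\gamma=0.001$, forty annotators always suffice, whereas majority vote can give a singular matrix with $27{,}000$.

The conclusion extends to an unknown matrix.

**Corollary 3.3 (Unknown noise).** Let $K\ge2\lceil4\gamma^{-1/3}\rceil+1$. Let $T,T'$ have margin $\gamma$, and let $\mu,\mu'$ be class distributions. If $(\mu,T)$ and $(\mu',T')$ give the same law of $Z$, then $\mu=\mu'$, and $T_j=T'_j$ whenever $\mu_j>0$.

This applies conditionally on $X=x$, so it also covers instance-dependent matrices. By Theorem 3.1, the order $\gamma^{-1/3}$ is again optimal.

## 4 The Cost of a Corrected Loss

A corrected loss may exist and still be too large to use. Write

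$$\phi=(K\gamma^2)^{-1/5},\qquad\lambda=\log(4M/\gamma).$$

**Theorem 4.1.** If $\gamma^{-1/3}\le K\le\gamma^{-2}/256$ and $M\ge2\phi$, some symmetric $T$ with margin $\gamma$ has $\log L_K(T)\ge\phi/5$.

Our second main result shows that the exponent $1/5$ is correct.

**Theorem 4.2.** There is an absolute constant $C$ with the following property. If $T$ has margin $\gamma$ and $C\lambda^3\gamma^{-1/3}\le K\le8\gamma^{-2}$, then $\log L_K(T)\le C\lambda^4\phi$.

Lemma 2.2 turns these bounds into a trade-off between annotators and examples.

**Corollary 4.3.** Let $N\ge16$. There are absolute constants $c,C'>0$ such that the following hold.

(a) Suppose that, for every $M$ and every $T$ with margin $\gamma$, every problem with two predictions and a loss in $[0,1]$ can be learned from $N$ examples to worst-case expected excess risk below $1/4$. Then
$$K\ge c\max\{\gamma^{-1/3},\ \gamma^{-2}/\log^5N\}.$$

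(b) If $T$ has margin $\gamma$ and
$$K\ge C'\max\{\lambda^3\gamma^{-1/3},\ \lambda^{20}\gamma^{-2}/\log^5N\},$$
then the excess risk in Lemma 2.2(a) is at most $2N^{-1/4}\sqrt{2\log(2|\mathcal F|/\delta)}$.

### 4.1 Analysis of the Conditions

The results give three regimes for the worst case over matrices with margin $\gamma$, when $M$ is large enough for the examples.

| Number of annotators | Worst-case correction cost |
|---|---|
| $K\le\gamma^{-1/3}-1$ | infinite |
| $C\lambda^3\gamma^{-1/3}\le K\le\gamma^{-2}/256$ | between $e^{\phi/5}$ and $e^{C\lambda^4\phi}$ |
| $K\ge8\gamma^{-2}$ | at most $2$ |

If $N$ is polynomial in $1/\gamma$, no method improves on the number of annotators used by majority vote by more than a factor $O(\log^5(1/\gamma))$. Larger savings are possible, but they require superpolynomially many examples.

**The 0-1 loss.** The hard instances for Theorems 3.1 and 4.1 are uniform on two disjoint sets of $h\le\gamma^{-1/3}$ classes. So the sample-size lower bounds also hold for the ordinary 0-1 loss, with excess risk $1/(4h)$ in place of $1/4$.

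**Other aggregation rules.** The negative part of Lemma 2.3 concerns majority vote only. Suppose the aggregated label is instead sampled from the posterior of $Y$ under a uniform prior. Its transition matrix is $P_KW^{-1}P_K^\top$, where $W$ is the diagonal matrix of column sums and zero columns are dropped. This matrix is invertible exactly when $L_K(T)<\infty$, so the rule attains the threshold of Theorem 3.2.

**A weaker margin.** The proofs of Theorems 3.2 and 4.2 use only $T_{jj}+T_{kk}-T_{jk}-T_{kj}\ge2\gamma$ for $j\ne k$. They therefore also cover matrices whose diagonal dominates within columns.

## 5 Conclusions

Under a margin assumption, loss correction becomes possible at order $\gamma^{-1/3}$ annotators and has bounded cost at order $\gamma^{-2}$. In between, its cost is exponential in $(K\gamma^2)^{-1/5}$. The existence threshold is tight up to a constant. The bounds on the cost differ by powers of $\log(M/\gamma)$ in the exponent, and we do not know whether the dependence on $M$ can be removed. Our results are statistical, and we make no claim about computing the corrected loss efficiently.

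## A Proof Sketch of Core Theorems

**Theorem 3.2.** Given a linear dependence among the rows of $P_K$, we build a matrix $F$ that weights polynomials in the rows of $T$ by their degree. The dependence forces half of $\operatorname{tr}F^2$ to come from off-diagonal entries. The margin bounds that off-diagonal mass by $O(r/\gamma)$, where $r$ is the rank of the rows involved. Kneser's theorem gives $\operatorname{tr}F^2=\Omega(rK^3)$. The rank cancels, leaving $K^3=O(1/\gamma)$.

**Theorem 4.2.** We isolate each class from the others, ignoring logarithms here. Half of the labels reject all classes at $\ell_1$ distance above $R$, with error $e^{-\Omega(KR^2)}$. A polynomial of degree $(R/\gamma)^{1/3}$ removes the remaining classes exactly, and its size is exponential in its degree. Balancing $KR^2$ against $(R/\gamma)^{1/3}$ makes both equal to $\phi$.

## B Full Proofs

We extend an example to more classes by adding an identity block. This preserves symmetry, the margin and all our lower bounds.

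### B.1 Proof of Lemma 2.2

(a) For each prediction, correct its loss vector as in Definition 2.1. The corrected loss is unbiased and lies in $[-L_K(T),L_K(T)]$. Apply Hoeffding's inequality and a union bound over $\mathcal F$.

(b) By (1), there is $v$ with $\|v\|_1=1$ and $\varepsilon:=\|v^\top P_K\|_1\le1/(4N)$. Summing the entries of $v^\top P_K$ gives $|\sum_jv_j|\le\varepsilon$. So $v=a\mu-b\mu'$ for distributions $\mu,\mu'$ with disjoint supports, where $a+b=1$ and $|a-b|\le\varepsilon$.

The two laws of $Z$ have total variation distance
$$\tfrac12\|(\mu-\mu')^\top P_K\|_1\le\varepsilon+|a-\tfrac12|+|b-\tfrac12|\le2\varepsilon.$$
Take $X$ constant. The laws of the $N$ examples are then within distance $1/2$, so every test errs with probability at least $1/4$ under one of them. Use the loss that charges $1$ for wrongly predicting whether $Y$ lies in the support of $\mu$. ∎

### B.2 Proof of Lemma 2.3

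Given $Y=j$, the empirical distribution $\hat p$ of the labels satisfies $\mathbb E\|\hat p-T_j\|_2^2\le1/K$. If another label has at least as many votes as $j$, then $\|\hat p-T_j\|_2^2\ge\gamma^2/2$. Hence $1-T^\bullet_{jj}\le2/(K\gamma^2)\le1/4$. It follows that $\|T^\bullet-I\|_\infty\le1/2$ and $\|(T^\bullet)^{-1}\|_\infty\le2$. Backward correction of the vote, averaged over the tie-breaking, gives the bound on $L_K(T)$.

For the second claim, let $T$ be circulant with first row $(b+\gamma,b,c,b)$, where $b=(1-\gamma-c)/3$ and $0\le c\le(1-\gamma)/4$. Then $c\le b$, so $T$ has margin $\gamma$. By symmetry, $T^\bullet$ is circulant with first row $(a^\bullet,b^\bullet,c^\bullet,b^\bullet)$. It has the eigenvalue $\xi(c)=a^\bullet-2b^\bullet+c^\bullet$, which is continuous in $c$.

- At $c=(1-\gamma)/4$ we have $c=b$, so $c^\bullet=b^\bullet$. Given $Y=1$, a sequence with more votes for $1$ than for $2$ is more likely than the sequence with these labels swapped. Thus $\xi=a^\bullet-b^\bullet\ge0$.
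- At $c=0$ we have $c^\bullet=0$, so $\xi=2a^\bullet-1$. The first row has $\chi^2$-divergence $2\gamma^2$ from the uniform law on its three labels. Pinsker's inequality gives $a^\bullet\le\frac13+\gamma\sqrt K\le\frac12$, so $\xi\le0$.

Therefore $\xi(c)=0$ for some $c$. ∎

### B.3 Proof of Theorems 3.1 and 4.1

Consider (2), and put $\rho=\gamma h^3\le1$ and $\theta_j=\pi j/h$. The matrix is symmetric and stochastic. Its margin is $\rho\sin^2(\pi/2h)/h\ge\rho/h^3=\gamma$.

Let $v_j=(-1)^j/(2h)$, so $\|v\|_1=1$. The Cauchy–Schwarz inequality under the uniform law on $[2h]^K$ gives

$$\|v^\top P_K\|_1^2\le\sum_{j,l}v_jv_l\Big(1+\frac{\rho^2}{2}\cos(\theta_j-\theta_l)\Big)^K=\sum_{t=0}^K\binom Kt\Big(\frac{\rho^2}2\Big)^t\,\frac1{2h}\sum_{j=1}^{2h}(-1)^j\cos^t\theta_j.$$

The last average vanishes for $t<h$, because $(-1)^j$ has frequency $h$ and $\cos^t$ has only frequencies of size at most $t$. Taking $h=K+1$ proves Theorem 3.1.

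For Theorem 4.1, take $h=\lfloor(8K\gamma^2)^{-1/5}\rfloor$. The hypotheses give $2\le h\le\phi\le\gamma^{-1/3}$ and $2h\le M$. Each average is at most $1$, and $\binom Kt\le(eK/h)^t$ for $t\ge h$. Therefore

$$\|v^\top P_K\|_1^2\le\sum_{t\ge h}\Big(\frac{eK\gamma^2h^5}{2}\Big)^t\le\sum_{t\ge h}5^{-t}\le4^{-h}.$$

By (1), $\log L_K(T)\ge h\log2\ge\frac12\,8^{-1/5}\phi\log2\ge\phi/5$. ∎

### B.4 Two Lemmas

The first lemma is how the margin enters both upper bounds.

**Lemma B.1.** Let $(y_{ji})_{j,i\in J}$ be a real matrix and let $\kappa>0$. Suppose that

$$y_{ii}+y_{jj}-y_{ij}-y_{ji}\ge2\kappa\qquad(i\ne j).\tag{3}$$

Let $A_i=\operatorname{diag}(y_{ji})_{j\in J}$, and let $S$ be a diagonal matrix with entries $\pm1$. Let $F=\sum_tf_t\Pi_t$, where the $f_t$ are real and the $\Pi_t$ are mutually orthogonal projections summing to $I$. Then

$$\kappa\big(\operatorname{tr}F^2-\operatorname{tr}(FSFS)\big)\le\sum_{i\in J}\sum_{t,u}(f_t-f_u)^2\,\|\Pi_tA_i\Pi_u\|\,\|\Pi_te_i\|_2\|\Pi_ue_i\|_2 .$$

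*Proof.* We have the identity
$$\sum_{t,u}(f_t-f_u)^2\Pi_tA_i\Pi_u=F^2A_i+A_iF^2-2FA_iF.$$
The $(i,i)$ entry of this matrix is $2\sum_jF_{ij}^2(y_{ii}-y_{ji})$. It is at most the $i$th summand on the right of the claim. Sum over $i$ and use $F_{ij}=F_{ji}$. By (3), the total is at least $2\kappa\sum_{i\ne j}F_{ij}^2$. Finally,
$$\operatorname{tr}F^2-\operatorname{tr}(FSFS)=\sum_{i,j}F_{ij}^2(1-S_{ii}S_{jj})\le2\sum_{i\ne j}F_{ij}^2.\qquad∎$$

For subspaces $U,V\subseteq\mathbb R^n$, let $UV$ be the span of their coordinatewise products. The linear Kneser theorem [14, Theorem 3.3] states that, for nonzero $U$ and $V$,

$$\dim UV\ge\dim U+\dim V-\dim\{x\in\mathbb R^n:xUV\subseteq UV\}.$$

**Lemma B.2.** Let $(p_j)_{j\in J}$ be distinct probability vectors such that $(p_j^{\otimes K})_{j\in J}$ is a minimal linearly dependent family. Let $V_t\subseteq\mathbb R^J$ consist of the vectors $(q(p_j))_{j\in J}$, for polynomials $q$ of degree at most $t$. Then $V_K=v^\perp$ for a vector $v$ with no zero entry, $\dim V_1\ge2$, and

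$$\dim V_{s+t}\ge\dim V_s+\dim V_t-1\qquad(s+t\le K).$$

*Proof.* The coordinates of each $p_j$ sum to $1$, so $V_t$ is the column space of the matrix with rows $p_j^{\otimes t}$. By minimality, the dependence $v$ is unique up to scale and has no zero entry. Hence $V_K=v^\perp$. Also $|J|\ge2$, and two distinct probability vectors are independent, so $\dim V_1\ge2$.

Note that $V_sV_t=V_{s+t}$. If $xV_{s+t}\subseteq V_{s+t}$, multiplying by $V_{K-s-t}$ gives $xV_K\subseteq V_K$. Then $xv$ is orthogonal to $V_K$, so it is a multiple of $v$, and $x$ is constant. Kneser's theorem gives the inequality. ∎

### B.5 Proof of Theorem 3.2

Suppose the rows of $P_K$ are dependent. Choose a minimal dependent set $J\subseteq[M]$, and take $v$ and $V_t$ from Lemma B.2. Let $T_J$ consist of the rows of $T$ in $J$, and let $r=\operatorname{rank}T_J=\dim V_1\ge2$.

**Step 1: The column maxima sum to at most $r$.** Let $m_i=\max_{j\in J}T_{ji}$. Let $B$ be the $M\times J$ zero-one matrix whose $i$th row selects one maximizing $j$. The square matrix $T_JB$ is stochastic, has rank at most $r$, and has trace $\sum_im_i$. It has at most $r$ nonzero eigenvalues, each of modulus at most $1$. Thus $\sum_im_i\le r$.

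**Step 2: Decompose by degree.** Put $k=\lfloor K/2\rfloor$ and $H_t=\operatorname{diag}(\sqrt{|v_j|})\,V_t$, with $H_{-1}=\{0\}$. For $0\le t\le k$, let $\Pi_t$ project onto $H_t\cap H_{t-1}^\perp$. Let $\Pi_{k+1}$ project onto $H_k^\perp$. Define

$$F=\sum_{t=0}^{k+1}(k+1-t)\Pi_t,\qquad S=\operatorname{diag}(\operatorname{sign}v_j).$$

For $a,b\in V_k$ we have $ab\in V_K$, so $\sum_jv_ja_jb_j=0$. This says that $SH_k$ is orthogonal to $H_k$. The range of $F$ is $H_k$, so $FSF=0$.

**Step 3: Bound $\operatorname{tr}F^2$ from above.** Apply Lemma B.1 with $y_{ji}=T_{ji}$ and $\kappa=\gamma$. Since $A_iH_t\subseteq H_{t+1}$ and $A_i$ is symmetric, $\Pi_tA_i\Pi_u=0$ for $|t-u|\ge2$. For $|t-u|=1$,
$$\|\Pi_tA_i\Pi_u\|=\|\Pi_t(A_i-\tfrac{m_i}2I)\Pi_u\|\le m_i/2 .$$
The Cauchy–Schwarz inequality and Step 1 now give

$$\gamma\operatorname{tr}F^2\le\sum_{i\in J}m_i\sum_{t=0}^k\|\Pi_te_i\|_2\|\Pi_{t+1}e_i\|_2\le\sum_{i\in J}m_i\le r.$$

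**Step 4: Bound $\operatorname{tr}F^2$ from below.** By Lemma B.2, $\operatorname{rank}\Pi_t\ge r-1\ge r/2$ for $1\le t\le k$. Since $2k\ge K-1$,

$$\operatorname{tr}F^2\ge\frac r2\cdot\frac{k(k+1)(2k+1)}6\ge\frac{r(K^3-K)}{48}.$$

Steps 3 and 4 give $\gamma(K^3-K)\le48$. But $K\ge4\gamma^{-1/3}\ge4$ implies $\gamma(K^3-K)\ge\frac{15}{16}\gamma K^3\ge60$, a contradiction. ∎

### B.6 Proof of Corollary 3.3

Put $K_0=\lceil4\gamma^{-1/3}\rceil$. We claim that the $K$th tensor powers of the distinct vectors among the rows of $T$ and $T'$ are independent.

Otherwise, take a minimal dependent family, of size $n$. At least $n/2$ of its members come from one matrix, so Theorem 3.2 gives $\dim V_{K_0}\ge n/2$. Applying Lemma B.2 twice,
$$n-1=\dim V_K\ge\dim V_{2K_0+1}\ge2\dim V_{K_0}+\dim V_1-2\ge n,$$
a contradiction.

Hence the two mixtures give the same weight to every row vector. The unique largest coordinate of a row determines its class, and the conclusion follows. ∎

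### B.7 Proof of Theorem 4.2

We first prove a quantitative interpolation lemma.

**Lemma B.3.** Let $y_1,\dots,y_n\in[-1,1]^n$, with coordinates $y_{ji}$, satisfy (3) for some $\kappa\in(0,1]$. Put
$$b=\lceil16\kappa^{-1/2}\log(4n)\rceil,\qquad D=2b+4.$$
Every vector in $[-1,1]^n$ equals $(p(y_j))_j$ for some polynomial $p$ of degree at most $D$ whose absolute coefficients sum to at most $(2n)^D$.

*Proof.* By comparison of support functions, it suffices to show the following. For each $v$ with $\|v\|_1=1$, some monomial $y^\beta$ of degree at most $D$ satisfies

$$\Big|\sum_jv_jy_j^\beta\Big|\ge(2n)^{-D}.\tag{4}$$

**Step 1: A substitute for the degree.** Let $J$ be the support of $v$. All matrices below are indexed by $J$. Put $w_j=\sqrt{|v_j|}$, $\theta=(2n)^{-2}$, $S=\operatorname{diag}(\operatorname{sign}v_j)$ and $A_i=\operatorname{diag}(y_{ji})_{j\in J}$ for $i\in[n]$. Define

$$G_{jl}=\frac{w_jw_l}{1-\theta\langle y_j,y_l\rangle},\qquad\text{so that}\qquad G=ww^\top+\theta\sum_{i=1}^nA_iGA_i.$$

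Expanding the geometric series writes $G$ as a positive combination of the outer products of the vectors $(w_jy_j^\beta)_j$, over all monomials. The points are distinct by (3), so these vectors span $\mathbb R^J$ and $G$ is positive definite. Its largest eigenvalue lies in $[1,4/3]$, since $G\succeq ww^\top$ and $\operatorname{tr}G\le4/3$.

For $t\ge0$, let $\Pi_t$ be the spectral projection of $G$ for the interval $[\theta^t,\theta^{t-1})$. These projections sum to $I$, and $\Pi_0\ne0$. From $\theta A_iGA_i\preceq G$ we get

$$\theta^{t+1}\Pi_uA_i\Pi_tA_i\Pi_u\preceq\Pi_uG\Pi_u\preceq\theta^{u-1}\Pi_u.$$

Since $\theta\le1/4$ and $\|A_i\|\le1$, it follows that $\|\Pi_tA_i\Pi_{t+d}\|\le2^{2-d}$ for all $d\ge1$.

**Step 2: Apply the margin.** Put $s=\sqrt\kappa/16$, $f_t=e^{-st}$ and $F=\sum_tf_t\Pi_t$. We have
$$(f_t-f_{t+d})^2\le s^2d^2e^{sd}f_tf_{t+d},\qquad\sum_tf_tf_{t+d}\|\Pi_te_i\|_2\|\Pi_{t+d}e_i\|_2\le(F^2)_{ii},$$
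where the second bound is Cauchy–Schwarz. As $e^s/2\le3/5$, Lemma B.1 gives

$$\kappa\big(\operatorname{tr}F^2-\operatorname{tr}(FSFS)\big)\le8s^2\sum_{d\ge1}d^2(3/5)^d\operatorname{tr}F^2=120s^2\operatorname{tr}F^2\le\frac\kappa2\operatorname{tr}F^2.$$

Thus $\operatorname{tr}(FSFS)\ge\frac12\operatorname{tr}F^2\ge\frac12$.

**Step 3: Return to $G$.** The numbers $c_{tu}=\operatorname{tr}(\Pi_tS\Pi_uS)$ are nonnegative and sum to $|J|\le n$. Step 2 says that $\sum_{t,u}e^{-s(t+u)}c_{tu}\ge1/2$. The terms with $t+u>b$ contribute at most $ne^{-sb}\le1/4$. Hence $\sum_{t+u\le b}c_{tu}\ge1/4$. Since $G\succeq\sum_t\theta^t\Pi_t$,

$$\operatorname{tr}(GSGS)\ge\sum_{t,u}\theta^{t+u}c_{tu}\ge\tfrac14(2n)^{-2b}.$$

On the other hand, expanding $(1-\theta\langle y_j,y_l\rangle)^{-2}$ gives

$$\operatorname{tr}(GSGS)=\sum_{t\ge0}(t+1)\theta^t\sum_{i_1,\dots,i_t}\Big(\sum_jv_jy_{ji_1}\cdots y_{ji_t}\Big)^2 .$$

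Each square is at most $1$, and $(t+1)(\theta n)^t\le(2n)^{-t}$. If (4) failed for all monomials of degree at most $D$, this sum would be at most
$$2(2n)^{-2D}+(2n)^{-D}\le3(2n)^{-D}<\tfrac14(2n)^{-2b},$$
a contradiction. ∎

Put $\Lambda=4M/\gamma=e^\lambda$. Call $q\in\mathbb R^M$ **$D$-estimable** if $q=P_Dg$ for some $g$ with $\|g\|_\infty\le\Lambda^D$. Such a $q$ is also $D'$-estimable for every $D'\ge D$. By using disjoint groups of labels, the coordinatewise product of a $D$-estimable and a $D'$-estimable vector is $(D+D')$-estimable.

**Lemma B.4.** There is an absolute constant $C_1\ge1$ with the following property. Let $\omega\ge1$ and $i\in[M]$. For some $D$ with $D+1\le C_1\omega\lambda^2$, there is a $D$-estimable $q$ such that $q(i)=1$, and $q(j)=0$ for every $j\ne i$ with $\|T_j-T_i\|_1\le\omega^3\gamma$.

*Proof.* We build $q$ as a product of factors, each equal to $1$ at $i$. Let $J$ be the set of classes at which we still need a zero, and suppose $n=|J|\ge1$.

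Put $\tau=\omega^2\gamma$. Call a pair $(j,k)\in J\times J$ *large* if $|T_{jk}-T_{ik}|>\tau$. Choose a maximal family of large pairs $e=(j_e,k_e)$ in which the $j_e$ are distinct and the $k_e$ are distinct.

**Case 1: The family has at least $n/4$ pairs.** Let $B_{ee'}=T_{j_ek_{e'}}-T_{ik_{e'}}$. Each diagonal entry exceeds $\tau$ in absolute value, and each absolute row sum is at most $\omega^3\gamma=\omega\tau$.

Select each pair independently with probability $1/(4\omega)$. Given that $e$ is selected, the sum of $|B_{ee'}|$ over the other selected pairs has mean at most $\tau/4$. It is therefore at most $\tau/2$ with probability at least $1/2$. Keep the selected pairs for which this holds. Some outcome keeps at least $n/(32\omega)$ pairs.

The principal submatrix $B'$ on these pairs is strictly diagonally dominant, with $\|B'^{-1}\|_\infty\le2/\tau$ [19]. Solve $B'c=-\mathbf 1$, and use the factor

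$$l\mapsto1+\sum_ec_e(T_{lk_e}-T_{ik_e}),$$

where the sum is over the kept pairs. It equals $1$ at $i$ and vanishes at every kept $j_e$. Replacing $T_{lk}$ by $\mathbf 1\{Z_1=k\}$ gives an unbiased estimator bounded by $1+2\|c\|_\infty\le1+4/\tau\le\Lambda$. So the factor is $1$-estimable.

**Case 2: The family has fewer than $n/4$ pairs.** Delete from $J$ every class that occurs in the family. The remaining set $J'$ has more than $n/2$ elements. By maximality, $J'\times J'$ contains no large pair.

For every class $l$, put $y_l=((T_{lk}-T_{ik})/\tau)_{k\in J'}$. The points $y_j$ with $j\in J'$ lie in $[-1,1]^{J'}$ and satisfy (3) with $\kappa=\gamma/\tau=\omega^{-2}$. Lemma B.3 gives polynomials $p_j$ with $p_j(y_l)=\mathbf 1\{j=l\}$ for $j,l\in J'$. They have degree at most $D_0=O(\omega\lambda)$, and their absolute coefficients sum to at most $(2M)^{D_0}$. Use the factor

$$l\mapsto1-\sum_{j\in J'}p_j(y_l)\,\frac{(T_{lj}-T_{li})-(T_{ij}-T_{ii})}{(T_{jj}-T_{ji})-(T_{ij}-T_{ii})}.$$

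The denominators are at least $2\gamma$. The factor equals $1$ at $i$ and vanishes on $J'$. Each coordinate of $y_l$, and each fraction, has an unbiased one-label estimator bounded by $1/\gamma$. So the factor has an unbiased estimator from $D_0+1$ labels, bounded by
$$1+(M/\gamma)(2M/\gamma)^{D_0}\le\Lambda^{D_0+1}.$$
It is therefore $(D_0+1)$-estimable.

**Iteration.** Remove from $J$ the classes at which the new factor vanishes, and repeat until $J$ is empty. Case 1 occurs at most $32\omega\log M+1$ times, and Case 2 at most $\log_2M+1$ times. The total number of labels is $O(\omega\lambda^2)$. ∎

*Proof of Theorem 4.2.* Define $\omega$ and $R$ by

$$\omega^5=\frac{16C_1\lambda^3}{K\gamma^2},\qquad R=\omega^3\gamma.$$

Since $K\le8\gamma^{-2}$, we have $\omega\ge1$. Lemma B.4 gives vectors $q_1,\dots,q_M$, one for each class. They are $D$-estimable for a common $D$ with

$$D+1\le C_1\omega\lambda^2=O(\lambda^{13/5}\phi).$$

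This is at most $K/2$ once $K$ exceeds a constant multiple of $\lambda^{13/6}\gamma^{-1/3}$. Our hypothesis guarantees this for large $C$.

**Step 1: Reject the distant classes.** Fix $i$, and call $j$ *distant* if $\|T_j-T_i\|_1>R$. For such $j$, the set $E_j=\{k:T_{ik}>T_{jk}\}$ satisfies $T_i(E_j)-T_j(E_j)>R/2$.

Consider the event that, for every distant $j$, the frequency of $E_j$ among the first $\lceil K/2\rceil$ labels is at least $T_i(E_j)-R/4$. Let $\psi_i(l)$ be its probability given $Y=l$. Put $\varepsilon=e^{-KR^2/16}$. Hoeffding's inequality gives

$$\psi_i(i)\ge1-M\varepsilon,\qquad\psi_i(j)\le\varepsilon\quad\text{for distant }j.$$

By the choice of $\omega$, we have $KR^2/16=C_1\omega\lambda^3\ge(D+1)\lambda$. Thus $\varepsilon\le\Lambda^{-D-1}$.

**Step 2: Combine the two parts.** Let $Q_{ji}=\psi_i(j)q_i(j)$. Estimate $q_i$ from $D$ of the remaining labels. This writes the $i$th column of $Q$ as $P_Kg_i$ with $\|g_i\|_\infty\le\Lambda^D$.

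We have $|Q_{ii}-1|\le M\varepsilon$. For $j\ne i$, the entry $Q_{ji}$ is zero unless $j$ is distant from $i$, and then $|Q_{ji}|\le\varepsilon\Lambda^D$. Hence

$$\|Q-I\|_\infty\le2M\varepsilon\Lambda^D\le2M/\Lambda\le1/2.$$

**Step 3: Correct the loss.** Given $\ell\in[-1,1]^M$, put $c=Q^{-1}\ell$ and $g=\sum_ic_ig_i$. Then $P_Kg=\ell$ and $\|c\|_\infty\le2$, so $\|g\|_\infty\le2M\Lambda^D\le\Lambda^{D+1}$. Therefore

$$\log L_K(T)\le(D+1)\lambda=O(\lambda^{18/5}\phi)\le C\lambda^4\phi.\qquad∎$$

### B.8 Proof of Corollary 4.3

(a) By Lemma 2.2(b), every $T$ with margin $\gamma$ has $L_{2K}(T)\le L_K(T)<4N$. Theorem 3.1 gives $2K\ge K+1>\gamma^{-1/3}$. Now apply Theorem 4.1 with $2K$ labels. Either $2K>\gamma^{-2}/256$, or $(2K\gamma^2)^{-1/5}\le5\log(4N)$. In both cases $K\ge c\gamma^{-2}/\log^5N$.

(b) If $K\le8\gamma^{-2}$, Theorem 4.2 gives $L_K(T)\le N^{1/4}$ for large enough $C'$. Otherwise, Lemma 2.3 gives $L_K(T)\le2\le N^{1/4}$. Apply Lemma 2.2(a). ∎
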